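# One Round of Statistical Queries Separates Replicable from Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalavasis, Karbasi, Velegkas and Zhou proved that, if one-way functions exist, efficient replicable PAC learning does not imply efficient online learning. We determine how far this separation extends into the more restrictive statistical query (SQ) model. It holds for learners that ask a single batch of queries, with a tolerance that tends to zero arbitrarily slowly. It fails at constant tolerance: every one-round learner with $q$ queries of tolerance $\tau$ yields, in a black-box way, an online learner with $(2q)^{O(1/\tau)}$ mistakes and a comparable overhead in time. Under one-way functions, this exponent is optimal up to a constant factor. Two rounds restore the separation at constant tolerance, and closure of the class under negation shifts both thresholds by exactly one round. Finally, we give an explicit class that is learnable in one round at constant tolerance and has exponentially small margin. Hence the margin lower bound of Daniely and Feldman is false without closure under negation.

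## 1 Introduction

Replicability asks that an experiment, repeated on fresh data, return the same result.

**Definition 1.1** (Replicability; [ILPS22]). An algorithm $\mathcal A$ is $\rho$-replicable if, for every distribution, two independent samples $S,S'$ and a shared random string $r$ satisfy $\Pr[\mathcal A(S;r)\ne\mathcal A(S';r)]\le\rho$.

Kalavasis et al. [KKVZ24] compared the computational power of replicable, private, SQ and online learners. Their first theorem gives an efficient replicable learner for Blum's class $\mathcal{OWS}$ of one-way sequences. If one-way functions exist, this class has no efficient online learner [Blu94, Bun20].

SQ learners see only approximate averages of the data, and they can be made both replicable and private efficiently [ILPS22, KLNRS11]. The landscape in [KKVZ24] records no relation from SQ learning to online learning. We settle this relation for every number of rounds of queries.

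### 1.1 Our Contributions

**Strengthening the Separation.** The learner of [KKVZ24] runs an adaptive binary search and then reads an individual example.

> Q1. *Does the separation survive if the learner sees only one batch of approximate averages?*

**Theorem 1.2** (Informal, see Theorem 2.1 and Corollary 2.2). *The class $\mathcal{OWS}$ is efficiently learnable with one round of statistical queries. Assuming one-way functions, a truncation of it has no efficient online learner, yet is learnable in one round with a tolerance that vanishes arbitrarily slowly in the dimension. With two rounds, constant tolerance suffices.*

This implies the separations of online learning from PAC learning [Blu94], pure private learning [Bun20] and replicable learning [KKVZ24]. By [KLNRS11], it extends them to non-interactive local privacy.

**The Limit of the Separation.**

> Q2. *Can one have a single round and constant tolerance at the same time?*

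**Theorem 1.3** (Informal, see Theorem 3.1 and Corollary 2.2). *A one-round learner with $q$ queries of tolerance $\tau$ can be converted into an online learner with mistake bound $M=(2q)^{O(1/\tau)}$. Its running time is polynomial in $M$ and the original running time. Assuming one-way functions, the exponent $O(1/\tau)$ is optimal.*

**Negation and Margins.** Daniely and Feldman [DF19] proved that an efficiently one-round learnable class has inverse-polynomial margin, provided that it is closed under negation. Their argument also yields an efficient online learner.

> Q3. *What does closure under negation contribute?*

**Theorem 1.4** (Informal, see Theorems 3.1 and 4.1). *For classes closed under negation, two rounds at constant tolerance still imply efficient online learning. Without this closure, a class over $\{0,1\}^d$ can be efficiently learnable in one round at constant tolerance and have margin $2^{-\Omega(d)}$.*

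**The Resulting Landscape.** The table states whether an efficient SQ learner implies an efficient online learner. A constant tolerance may depend on the accuracy but not on $d$.

| Class | Tolerance | 1 round | 2 rounds | 3 or more rounds |
|---|---|---|---|---|
| arbitrary | constant | **yes** | no | no |
| arbitrary | inverse polynomial | no | no | no |
| closed under negation | constant | **yes** [DF19] | **yes** | no |
| closed under negation | inverse polynomial | **yes** [DF19] | no | no |

Each "yes" is unconditional, and each "no" assumes one-way functions.

### 1.2 Related Work

**Separations and Transformations.** The class $\mathcal{OWS}$ and its online hardness are due to Blum [Blu94] and Bun [Bun20]. A variant also separates online learning from learning to sample [KLZ26]. The learners of [Bun20, KKVZ24] find a low quantile and then recover the string at that position. They can readily be rephrased as SQ learners with many rounds. Our one-round learner recovers a suitable string without first locating the quantile.

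Gonen, Hazan and Moran [GHM19] convert a pure private learner into an online learner, in time exponential in its sample complexity. Section 4 shows that neither this reduction nor [DF19] covers Theorem 1.3.

**Techniques.** Predicting future averages of an arbitrary sequence from past averages is the subject of [Dru13, QV19]. Their second-moment bounds would require a sequence of length exponential in $q$ to handle $q$ queries. We instead use a discrete form of the exponential integrability of the Hilbert transform [Zyg59], proved by partial fractions in the spirit of [Loo46].

Our heavy-hitter routine combines the bit tests of [CM05] with the Reed–Solomon sketch of [NNW14]. Section 4 draws on two ideas from communication complexity: fingerprinting point–line incidences [CLV19] and relabelling incident pairs [HHPTZ22].

### 1.3 Notation

Examples are pairs $z=(x,y)\in\{0,1\}^d\times\{\pm1\}$. A distribution or sequence is *realizable* if its labels agree with some concept in the class $\mathscr C$. The class is *closed under negation* if $\mathscr C=-\mathscr C$.

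A *statistical query* [Kea98] is a function $\phi$ from examples to $[-1,1]$. An oracle of *tolerance* $\tau\in(0,1]$ for $\mathcal D$ may return any number within $\tau$ of $\mathcal D[\phi]:=\mathbb E_{z\sim\mathcal D}\,\phi(z)$. An *$r$-round learner* submits its queries in $r$ batches and may be randomized. Its guarantee must hold for every realizable $\mathcal D$ and every such oracle. Its running time includes writing its queries and hypothesis as circuits.

An *online learner* repeatedly receives $x$, predicts, and is told $y$, along a realizable sequence. As in [Bun20, KKVZ24], it is *efficient* if, over $n$ steps, it uses time $\mathrm{poly}(d,n)$ and makes at most $\mathrm{poly}(d)\,n^{1-c}$ expected mistakes for some constant $c>0$.

## 2 Statistical Queries without Efficient Online Learning

A one-way sequence is a sequence of labelled strings. Each string reveals all later strings and their labels, but hides its own label. We write $\mathcal{OWS}_{d,N}$ for Blum's class truncated to its first $N\le2^\kappa$ positions, where $\kappa=\lfloor\sqrt d\rfloor-1$ (see Appendix A.1). The choice $N=2^\kappa$ gives the class used in [KKVZ24].

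**Theorem 2.1.** *Let $\alpha\in(0,1)$. The class $\mathcal{OWS}_{d,N}$ has the following deterministic learners with error at most $\alpha$.*

*(a) For integers $B\ge2$ and $k\ge1$ with $N\le B^k$: a one-round learner with $O(Bk^3d^3/\alpha^2)$ queries of tolerance $\alpha/(8k)$, running in time $\mathrm{poly}(d,B,k,1/\alpha)$.*

*(b) A two-round learner with tolerance $\alpha/16$, running in time $\mathrm{poly}(d,1/\alpha)$.*

For (a), each positive example votes for the strings at up to $kB$ positions, chosen from the base-$B$ expansion of its own position. Every initial segment splits into at most $k$ intervals, each of which votes unanimously for its right endpoint. Some early string therefore collects an $\alpha/k$ share of the votes, which is enough to recover it.

**Corollary 2.2.** *Assume that one-way functions exist.*

*(a) For every polynomial-time computable $k(d)\to\infty$, some class with no efficient online learner is efficiently learnable in one round with tolerance $\Omega(\alpha/k(d))$, and in two rounds with tolerance $\Omega(\alpha)$.*

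*(b) The same holds for a class closed under negation, with one more round in each case.*

*(c) Fix an integer $k\ge1$ and let $\tau=1/(32k)$. Some class is efficiently learnable to error $1/4$ with one round of $q=d^5$ queries of tolerance $\tau$, while every polynomial-time online learner can be forced to make $\frac13q^{1/(160\tau)}$ expected mistakes, for all large $d$.*

The proofs are in Appendix B.

## 3 From Statistical Queries to Online Learning

**Theorem 3.1.** *Let $\mathcal A$ be an SQ learner for $\mathscr C$ with expected error at most $1/4$. Suppose that it makes $q$ queries of tolerance $\tau$ and runs in time $t_{\mathcal A}$. In each case below, there is an online learner that, with probability at least $1-\beta$, makes fewer than $M$ mistakes on a realizable sequence of any length.*

*(a) If $\mathcal A$ has one round, then $M=(2q)^{O(1/\tau)}$.*

*(b) If $\mathcal A$ has two rounds and $\mathscr C=-\mathscr C$, then $M=(2q/\tau)^{O(1/\tau)}$.*

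*(c) (Essentially [DF19].) If $\mathcal A$ has one round and $\mathscr C=-\mathscr C$, then $M=O(\tau^{-2}\log 2q)$.*

*The online learner uses time $\mathrm{poly}(M,t_{\mathcal A},d,\log(1/\beta))$ per step. The sequence may be chosen adaptively.*

The idea is to give the example at distance $j$ from the present a weight proportional to $1/j$. This defines one distribution on the past and another on the future. The difference between their answers to a query is a normalized Hilbert transform, so it is rarely large.

At most times, then, answers computed from the past are legal answers about the future. The SQ learner must return a hypothesis that is accurate on examples it has not yet seen. This argument needs the queries to be independent of the data, which is why it stops at one round for general classes. The proof is in Appendix C.

## 4 One-Round Learning and Margins

A class has *margin* $\gamma$ if there are vectors $\Psi(x)$ and $w(c)$ in the unit ball of a Hilbert space such that $c(x)\langle w(c),\Psi(x)\rangle\ge\gamma$ for all $c$ and $x$.

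Let $V_n$ be the set of polynomials over $\mathbb F_2$ of degree less than $n$. Write $a\cdot u$ for the inner product of coefficient vectors, and $au$ for the product of polynomials. The class $\mathcal L_n$ has domain $V_n\times V_{2n}$, so $d=3n$. For each $(a,b)\in V_n\times V_{2n}$ it contains the concept
$$c_{a,b}(u,v)=+1\iff v=au+b\ \text{ and }\ a\cdot u=0 .$$

**Theorem 4.1.** *The class $\mathcal L_n$ has a deterministic one-round learner with error at most $\alpha$, tolerance $\alpha/16$ and running time $\mathrm{poly}(n,1/\alpha)$. Its margin is at most $2^{-(n-2)/4}$.*

Lines over a large prime field are hard for SQ learners [Fel17]. Lines over a polynomial ring can be learned, because evaluation maps them to lines over a small field. The condition $a\cdot u=0$ costs this learner nothing, but it destroys the margin.

The proof, in Appendix D, gives the same bound on the discrepancy of the matrix $(c(x))_{c,x}$. Its randomized communication complexity is therefore $\Omega(d)$. By [FX15], pure private learning of $\mathcal L_n$ needs $\Omega(d)$ samples, so the reduction of [GHM19] takes exponential time on this class.

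## 5 Conclusion

The separation of [KKVZ24] extends to one round of statistical queries precisely when the tolerance is allowed to vanish. The worst-case cost of passing from such a learner to an online learner is $q^{\Theta(1/\tau)}$. We leave open the corresponding tight bound for non-interactive local privacy in terms of the number of users. We also leave open a characterization of one-round learnability, which by Theorem 4.1 cannot be given by the margin.

## References

- [Blu94] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*, 1994.
- [Bun20] M. Bun. A computational separation between private learning and online learning. *NeurIPS*, 2020.
- [CLV19] A. Chattopadhyay, S. Lovett, M. Vinyals. Equality alone does not simulate randomness. *CCC*, 2019.
- [CM05] G. Cormode, S. Muthukrishnan. What's hot and what's not: tracking most frequent items dynamically. *ACM TODS*, 2005.
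- [CMS07] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- [DF19] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.
- [Dru13] A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM TOCT*, 2013.
- [Fel17] V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.
- [FX15] V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM J. Comput.*, 2015.
- [GHM19] A. Gonen, E. Hazan, S. Moran. Private learning implies online learning: an efficient reduction. *NeurIPS*, 2019.
- [HHPTZ22] H. Hatami, P. Hatami, W. Pires, R. Tao, R. Zhao. Lower bound methods for sign-rank and their limitations. *RANDOM*, 2022.
- [ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
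- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- [KKVZ24] A. Kalavasis, A. Karbasi, G. Velegkas, F. Zhou. On the computational landscape of replicable learning. arXiv:2405.15599, 2024.
- [KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.
- [KLZ26] A. Kalavasis, S. Li, M. Zampetakis. PAC learning to sample: on computational aspects of language generation. arXiv:2611.33464, 2026.
- [Loo46] L. Loomis. A note on the Hilbert transform. *Bull. AMS*, 1946.
- [NNW14] J. Nelson, H. Nguyen, D. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra Appl.*, 2014.
- [QV19] M. Qiao, G. Valiant. A theory of selective prediction. *COLT*, 2019.
- [Zyg59] A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

## Appendix A. Preliminaries

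### A.1 One-Way Sequences

One-way functions are taken to be secure against polynomial-size circuits. We identify $\{0,1\}^\kappa$ with $\{0,\dots,2^\kappa-1\}$. The following is the only cryptographic result we use.

**Proposition A.1** ([Blu94]; see [Bun20, Section 3.1]). *There are polynomial-time functions $G(i,\omega)\in\{0,1\}^{d-\kappa}$ and $f(i,\omega)\in\{0,1\}$, for $i,\omega\in\{0,1\}^\kappa$, with the following properties.*

1. *A polynomial-time algorithm maps $(j,i,G(i,\omega))$ to $(G(j,\omega),f(j,\omega))$ whenever $j>i$.*
2. *If one-way functions exist, $G$ and $f$ can be chosen so that every probabilistic polynomial-time algorithm predicts $f(i,\omega)$ from $(i,G(i,\omega))$ with probability at most $1/2+\mathrm{negl}(d)$, for every $i$ and uniform $\omega$.*

The class $\mathcal{OWS}_{d,N}$ consists of the concepts
$$c_\omega(i,\sigma)=+1\iff i<N,\quad \sigma=G(i,\omega),\quad f(i,\omega)=1 .$$

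### A.2 Heavy Strings in One Round

**Lemma A.2.** *Let $W$ be an efficiently computable map from examples to $\{0,1\}^n\cup\{\bot\}$, and let $\theta\in(0,1)$. For a distribution $\mathcal D$, put $\pi(w)=\Pr_{z\sim\mathcal D}[W(z)=w]$. From $O(n^3/\theta^2)$ fixed queries of tolerance $\theta/8$, one can compute in time $\mathrm{poly}(n,1/\theta)$ a list that contains every string with $\pi(w)\ge\theta$ and no string with $\pi(w)=0$.*

*Proof.* Take a prime $p\in[8n/\theta,16n/\theta]$. View each string $w$ as a polynomial $P_w$ over $\mathbb F_p$ of degree less than $n$. For $\xi,\zeta\in\mathbb F_p$, let $\chi_{\xi,\zeta}(z)$ indicate that $W(z)\neq\bot$ and $P_{W(z)}(\xi)=\zeta$. Query every $\chi_{\xi,\zeta}$ and every $\chi_{\xi,\zeta}\cdot(-1)^{W_i}$ for $i\in[n]$.

For each pair $(\xi,\zeta)$, form a candidate string from the signs of its $n$ signed answers. Keep a candidate $w$ if the answers to $\chi_{\xi,P_w(\xi)}$ average at least $\theta/2$ over $\xi$.

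Distinct polynomials agree on at most a $\theta/8$ fraction of $\mathbb F_p$. Hence every string $w$ satisfies
$$\pi(w)\le\mathbb E_\xi\,\mathcal D[\chi_{\xi,P_w(\xi)}]\le\pi(w)+\theta/8 .$$
If $\pi(w)=0$, the average answer is at most $\theta/4$, so $w$ is not kept.

If $\pi(w)\ge\theta$, then for some $\xi$ the other strings contribute at most $\theta/8$ to $\mathcal D[\chi_{\xi,P_w(\xi)}]$. The signs for that pair spell $w$, so $w$ is a candidate. Its average answer is at least $7\theta/8$, so it is kept. ∎

## Appendix B. Statistical Queries without Efficient Online Learning

### B.1 Proof of Theorem 2.1

Fix a target $c_\omega$ and a distribution labelled by it. For a set $J$ of positions, let $\mu(J)$ be the probability of a positive example with position in $J$.

For $e<N$, define $\mathrm{key}(e)=(e,G(e,\omega),f(e,\omega))$. Any positive example with position $i\le e$ efficiently determines $\mathrm{key}(e)$. For $i<e$ this is Proposition A.1, and for $i=e$ the key is $(i,\sigma,1)$.

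Given $\mathrm{key}(e)$, we can evaluate the hypothesis $h_e$ that equals $c_\omega$ on positions at least $e$ and equals $-1$ elsewhere. Its error is $\mu([0,e-1])$.

Both learners apply Lemma A.2 to maps whose values on the support are true keys or $\bot$. Every key they recover is therefore true. They output $h_e$ for the smallest recovered position $e$, or the constant $-1$ if no key is recovered.

If $\mu$ has total mass at most $\alpha$, any such output is accurate. Otherwise, let
$$p=\min\{i:\mu([0,i])>\alpha\}.$$
It then suffices to recover one key with $e\le p$.

**The One-Round Learner.** For $0\le j<k$ and $1\le c\le B$, put
$$e_{j,c}(i)=B^{j+1}\lfloor i/B^{j+1}\rfloor+cB^j-1 .$$
Let $W_{j,c}$ send a positive example with position $i$ to $\mathrm{key}(e_{j,c}(i))$ if $i\le e_{j,c}(i)<N$. It sends all other examples to $\bot$. Apply Lemma A.2 with $\theta=\alpha/k$ to these $kB$ maps in parallel. Keys have $d+1$ bits, which gives the stated complexity.

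**Correctness of the One-Round Learner.** Write $p+1=\sum_{j<k}c_jB^j$ in base $B$, allowing $c_{k-1}=B$ when $p+1=B^k$. Partition $[0,p]$ from left to right into intervals $J_{k-1},\dots,J_0$, where $J_j$ has length $c_jB^j$.

Some $J_j$ has $\mu(J_j)>\alpha/k$. This interval starts at a multiple of $B^{j+1}$. So for every $i\in J_j$, the position $e_{j,c_j}(i)$ is the right endpoint $e$ of $J_j$. Thus $W_{j,c_j}$ equals $\mathrm{key}(e)$ with probability greater than $\theta$. This key is recovered, and $e\le p$.

**The Two-Round Learner.** Use $\theta=\alpha/2$ in both rounds.

1. For each $0\le j\le\kappa$, apply Lemma A.2 to the map that sends a positive example to the dyadic interval of length $2^j$ containing its position, and a negative example to $\bot$. From each recovered interval, nominate the last position of its left half, or its only position if it is a singleton.
2. For each nominee $e<N$, apply Lemma A.2 to the map that sends positive examples with position at most $e$ to $\mathrm{key}(e)$, and all other examples to $\bot$.

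**Correctness of the Two-Round Learner.** Let $p'=\min\{i:\mu([0,i])\ge\alpha/2\}$. Then $p'\le p$ and $\mu([p',p])>\alpha/2$. The smallest dyadic interval containing $[p',p]$ is therefore recovered. By minimality, its nominee $e$ lies in $[p',p]$. Since $\mu([0,e])\ge\alpha/2$, the second round recovers $\mathrm{key}(e)$. ∎

### B.2 Proof of Corollary 2.2

We first recall the hardness argument of [Blu94, Bun20]. Let $n\le N$ be polynomially bounded. Choose $\omega$ uniformly, and present the points $(i,G(i,\omega))$ in the order $i=n-1,\dots,0$. The history before position $i$ is efficiently computable from $(i,G(i,\omega))$. By Proposition A.1, a polynomial-time learner makes at least $(1/2-\mathrm{negl}(d))n\ge n/3$ expected mistakes for large $d$.

**(a)** We may assume that $k(d)$ is an integer at most $d$. Apply Theorem 2.1 with $B=d$ and $N=\min(d^{k(d)},2^\kappa)$. Since $N$ is superpolynomial, the bound $n/3$ holds for every polynomial $n$. For a large enough polynomial, it contradicts any bound of the form $\mathrm{poly}(d)\,n^{1-c}$.

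**(b)** Let $\mathscr C$ be the class from (a), and take $\mathscr C\cup-\mathscr C$. Online hardness is inherited. To learn this class, run the learner for $\mathscr C$ with accuracy $\alpha/2$ on the given labels and, in parallel, on the flipped labels. Both runs halt in polynomial time, and at least one has error at most $\alpha/2$.

Negate the hypothesis from the second run. In one more round, query $y\,h(x)$ for both hypotheses with tolerance at most $\alpha/2$. The one with the larger answer has error at most $\alpha$.

**(c)** Take $B=d$, $N=d^k$ and $\alpha=1/4$. The learner uses $O_k(d^4)\le d^5$ queries of tolerance $1/(32k)$. The choice $n=d^k=q^{1/(160\tau)}$ gives the lower bound. ∎

## Appendix C. From Statistical Queries to Online Learning

### C.1 The Past Resembles the Future

Fix integers $L\ge1$ and $K\ge3$. Put
$$T=KL,\qquad H=\sum_{j=1}^L\frac1j\ge\ln L,\qquad w_j=\frac1{jH},\qquad I=\{L+1,\dots,T-L\}.$$
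Given examples $z_1,\dots,z_T$, the *past* $P_t$ gives mass $w_j$ to $z_{t-j}$, and the *future* $F_t$ gives mass $w_j$ to $z_{t+j}$, for $j\in[L]$. The past is defined for all $t>L$, and both are defined for $t\in I$.

**Lemma C.1.** *Fix $z_1,\dots,z_T$, a number $\eta>0$, and at most $q$ functions from examples to $[-1,1]$. Call $t\in I$ bad if one of these functions $\phi$ has $|P_t[\phi]-F_t[\phi]|>\eta$. If $L\ge(330qK^2)^{4/\eta}$, then at most $L$ indices are bad.*

*Proof.* Fix $\phi$ and let $c_s=\frac12+\frac14\phi(z_s)\in[\frac14,\frac34]$. By partial fractions,
$$\prod_{s=1}^T\Big(1+\frac{c_s}{X-s}\Big)=1+\sum_{t=1}^T\frac{r_t}{X-t},\qquad r_t=c_t\prod_{s\ne t}\Big(1+\frac{c_s}{t-s}\Big).$$
Comparing the coefficients of $1/X$ at infinity gives $\sum_tr_t=\sum_tc_t\le3T/4$.

Let $S_t=\sum_{s\ne t}c_s/(t-s)$. For $|u|\le3/4$ we have $1+u\ge e^{u-2u^2}$. Also,
$$2\sum_{s\ne t}\frac{c_s^2}{(t-s)^2}\le\frac{3\pi^2}8<4 .$$
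Hence $r_t\ge\frac14e^{S_t-4}$, and so
$$\sum_{t=1}^Te^{S_t}\le3e^4T. \tag{1}$$

For $t\in I$, split $S_t$ into three parts. The terms with $|s-t|\le L$ sum to $\frac H4(P_t[\phi]-F_t[\phi])$. The terms with $s<t-L$ are positive. The terms with $s>t+L$ sum to at least $-\sum_{j=L+1}^T1/j\ge-\ln K$.

Therefore $P_t[\phi]-F_t[\phi]>\eta$ implies $e^{S_t}>L^{\eta/4}/K$. By (1), this occurs for at most $3e^4K^2L^{1-\eta/4}$ indices. Sum this bound over the functions and their negatives, and use $6e^4<330$. ∎

### C.2 From Forecasts to a Mistake Bound

We use the standard device of updating only on mistakes.

**Lemma C.2.** *Suppose that, for each $s\le T$, a randomized procedure maps $z_1,\dots,z_{s-1}$ to a function $U_s:\{0,1\}^d\to[-1,1]$. Suppose that every fixed realizable sequence of length $T$ satisfies*
$$\sum_{s=1}^Ty_s\,\mathbb E\,U_s(x_s)\ge1 .$$
*Then there is an online learner that, with probability at least $1-\beta$, makes fewer than $T$ mistakes. It runs the procedure $R=O(T^2(d+\log(T/\beta)))$ times at the start and after each mistake.*

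*Proof.* The learner stores only the examples on which it errs. When it has stored $z_1,\dots,z_{s-1}$, it draws $R$ fresh copies of $U_s$. It predicts with the sign of their average until its next mistake.

Condition on the history before these copies are drawn. By Hoeffding's inequality and a union bound, their average differs from $\mathbb E\,U_s$ by less than $1/T$ at all $2^d$ points, except with probability $\beta/T$. So with probability at least $1-\beta$, all averages used are this accurate.

Suppose that this event holds and the learner makes $T$ mistakes. The stored sequence is realizable, so some $s$ has $y_s\,\mathbb E\,U_s(x_s)\ge1/T$. The prediction on $x_s$ was then correct, a contradiction. ∎

Now suppose that, for $L<t<s\le\min(t+L,T)$, we have a randomized *forecast* $g_{t,s}:\{0,1\}^d\to[-1,1]$ computed from $z_1,\dots,z_{s-1}$. For $t\in I$, define its *edge* by
$$E_t=\sum_{j=1}^Lw_j\,y_{t+j}\,\mathbb E\,g_{t,t+j}(x_{t+j}).$$

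**Lemma C.3.** *Suppose that $\sum_{t\in I}E_t\ge3L$ on every realizable sequence. Then Lemma C.2 applies with $U_s=\sum_{j=1}^Lw_j\,g_{s-j,s}$ for $s>2L$, and $U_s=0$ otherwise.*

*Proof.* Both $\sum_sy_s\,\mathbb E\,U_s(x_s)$ and $\sum_{t\in I}E_t$ are sums of terms $w_{s-t}\,y_s\,\mathbb E\,g_{t,s}(x_s)$. A term appearing only in the first sum has $T-L<t<T$. A term appearing only in the second has $L<t<2L$. For each $t$, the terms have total absolute value at most $1$. The two sums thus differ by at most $2L$, and the first is at least $L\ge1$. ∎

We also need a standard multiplicative-weights bound (cf. [CMS07]).

**Lemma C.4.** *Fix $n$ functions $u:\{0,1\}^d\to[-1,1]$, rates $\lambda_j\in(0,1/2]$, and a finite sequence of examples. Let $g_j$ be the average of the functions with weights $\prod_{i<j}(1+\lambda_iy_iu(x_i))$. Then*
$$\sum_j\lambda_jy_jg_j(x_j)\ge\max_u\sum_j\lambda_jy_ju(x_j)-\sum_j\lambda_j^2-\ln n .$$

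*Proof.* The final total weight is $n\prod_j(1+\lambda_jy_jg_j(x_j))$, and it is at least the final weight of each $u$. Take logarithms and use $v-v^2\le\ln(1+v)\le v$ for $|v|\le1/2$. ∎

### C.3 Proof of Theorem 3.1

In each case we verify the hypothesis of Lemma C.2 on a fixed realizable sequence, and take $M=T$. Probabilities refer to the coins of $\mathcal A$. All forecasts are computable by rational arithmetic in time $\mathrm{poly}(T,t_{\mathcal A},d)$, which gives the stated running time.

**(a) One Round.** Take $K=12$, $\eta=\tau/2$ and $L=\lceil(330qK^2)^{4/\eta}\rceil$. For $t>L$, run $\mathcal A$ and answer each query $\phi$ by $P_t[\phi]$, rounded to within $\tau/2$. Let $h_t$ be the resulting hypothesis, and set $g_{t,s}=h_t$.

The queries depend only on the coins. Applying Lemma C.1 to each choice of coins gives
$$\sum_{t\in I}\Pr[t\text{ is bad}]\le L. \tag{2}$$

Fix $t\in I$. Consider the oracle for $F_t$ that gives the answer above whenever it is legal, and some legal answer otherwise. Since $F_t$ is realizable, the output of $\mathcal A$ with this oracle has expected correlation at least $1/2$ with the labels under $F_t$. That output equals $h_t$ unless $t$ is bad. Hence $E_t\ge\frac12-2\Pr[t\text{ is bad}]$, and by (2),
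$$\sum_{t\in I}E_t\ge\tfrac12(K-2)L-2L=3L .$$
Lemma C.3 applies, with $T=(2q)^{O(1/\tau)}$.

**(b) Two Rounds with Negation.** Take $K=6+\lceil24/\tau\rceil$, $\eta=\tau/4$ and $L=\lceil(330qK^2)^{4/\eta}\rceil$. As in [DF19], write each query as
$$\phi(x,y)=\phi^0(x)+y\,\phi^1(x),\qquad|\phi^0|,|\phi^1|\le1 .$$

For $t>L$, run $\mathcal A$ and answer each first-round query by $P_t[\phi^0]$, rounded to within $\tau/4$. Stop once it has issued its second-round queries. Let $\mathcal U_t$ consist of the at most $2q$ functions $\pm\phi^1$ from both rounds. Define $g_{t,t+j}$ by applying Lemma C.4 to $\mathcal U_t$ along $z_{t+1},z_{t+2},\dots$, with $\lambda_j=1/(2j)$.

Define bad indices with respect to the first-round functions $\phi^0$. These depend only on the coins, so (2) holds. Fix $t\in I$ and put
$$m_t=\max_{u\in\mathcal U_t}F_t[y\,u(x)]\ge0 .$$
Let $\mathcal E$ be the event that $t$ is not bad and $m_t\le\tau/2$. We claim that $\Pr[\mathcal E]\le1/2$.

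Let $F_t^-$ be $F_t$ with its labels flipped. It is realizable because $\mathscr C=-\mathscr C$. Propose the answers above in round one. In round two, propose $F_t[\phi^0]$ rounded to within $\tau/4$. For each of $F_t$ and $F_t^-$, use the oracle that returns the proposed answer whenever it is legal, and some legal answer otherwise.

On $\mathcal E$, every proposed answer is within $\tau/4+\tau/4+\tau/2=\tau$ of the true value under both distributions. The two runs then return the same hypothesis, and its two errors sum to $1$. Each run has expected error at most $1/4$, which proves the claim.

It follows that $\mathbb E\,m_t\ge\frac\tau2\big(\frac12-\Pr[t\text{ is bad}]\big)$. Since $\lambda_j=Hw_j/2$ and $\sum_j\lambda_j^2<1/2$, Lemma C.4 gives
$$E_t\ge\mathbb E\,m_t-\frac{1+2\ln2q}{H}\ge\mathbb E\,m_t-\frac\tau8 .$$
The last step uses $H\ge\frac{16}\tau\ln(330qK^2)$. Summing over $I$ and using (2),
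$$\sum_{t\in I}E_t\ge\frac\tau8(K-2)L-\frac\tau2L=\frac\tau8(K-6)L\ge3L .$$
Lemma C.3 applies, with $T=(2q/\tau)^{O(1/\tau)}$.

**(c) One Round with Negation.** Put $\lambda=\tau/16$ and $T=\lceil\lambda^{-2}\ln2q\rceil$. Let $\mathcal D$ be uniform on $z_1,\dots,z_T$. Repeat the argument for the claim in (b), with proposed answers $\mathcal D[\phi^0]$ rounded to within $\tau/4$. It shows that, with probability at least $1/2$, some $u=\pm\phi^1$ has $\mathcal D[y\,u(x)]>\tau/2$.

Let $U_s$ be the forecast of Lemma C.4 for these functions, with constant rate $\lambda$. Then
$$\sum_{s=1}^Ty_s\,\mathbb E\,U_s(x_s)\ge\Big(\frac\tau4-2\lambda\Big)T=\frac{\tau T}8\ge1,$$
and Lemma C.2 applies. ∎

## Appendix D. Proof of Theorem 4.1

**The Learner.** Let $\tau=\alpha/16$, and let $\mathbb F$ be a field of characteristic $2$ with $6n\le|\mathbb F|<12n$. Ask the following queries in one batch.

1. For every $(\xi,\lambda,\nu)\in\mathbb F^3$, ask for the probability that $y=+1$ and $v(\xi)\ne\lambda u(\xi)+\nu$.
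2. Ask the queries of Lemma A.2 with $\theta=\alpha/2$, for the map that sends a positive example to $(u,v)$ and a negative example to $\bot$.

Call $(\lambda,\nu)$ *plausible at $\xi$* if its answer in step 1 is at most $\tau$. For the target $c_{a,b}$, the pair $(a(\xi),b(\xi))$ is always plausible.

If at least $2n$ points $\xi$ have a unique plausible pair, interpolate $a$ and $b$ and output $c_{a,b}$. Otherwise, output the hypothesis that is positive exactly on the list from step 2.

**Correctness.** In the first case the error is zero. In the second, there is a set $\Xi$ of at least $4n$ points at which a wrong pair is plausible.

A positive example is determined by $u$. Let $\mu$ be the measure on $u$ given by the positive examples. Two distinct lines over $\mathbb F$ meet in at most one point. So for each $\xi\in\Xi$ there is a value $\zeta_\xi$ with
$$\mu\{u:u(\xi)\ne\zeta_\xi\}\le2\tau .$$

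Let $\delta(u)$ be the fraction of $\xi\in\Xi$ with $u(\xi)\ne\zeta_\xi$. Then $\sum_u\mu(u)\delta(u)\le2\tau$. Distinct elements of $V_n$ disagree on more than $3/4$ of $\Xi$, so at most one $u$ has $\delta(u)<3/8$. All other positive examples have total mass at most $16\tau/3=\alpha/3$.

The exceptional example, if there is one, is on the list or has mass less than $\alpha/2$. The list contains only positive examples. The error is therefore at most $\alpha/3+\alpha/2<\alpha$.

**The Margin.** The bound is trivial for $n\le2$, so let $n\ge3$. Suppose that vectors $w(a,b)$ and $\Psi(u,v)$ of norm at most $1$ achieve margin $\gamma$. Draw $a,u\in V_n$ and $b\in V_{2n}$ uniformly and independently. Since $c_{a,b}(u,au+b)=(-1)^{a\cdot u}$,
$$\gamma\le\mathbb E\big[(-1)^{a\cdot u}\langle w(a,b),\Psi(u,au+b)\rangle\big].$$

Expand $w$ and $\Psi$ in the Fourier basis of their second argument, and average over $b$. The right-hand side becomes
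$$\sum_{\psi\in V_{2n}}\mathbb E_{a,u}\Big[(-1)^{a^\top Q_\psi u}\,\big\langle\widehat w(a,\psi),\widehat\Psi(u,\psi)\big\rangle\Big], \tag{3}$$
where $Q_\psi[i,j]=\mathbf 1\{i=j\}+\psi_{i+j}$ over $\mathbb F_2$, for $0\le i,j<n$.

We claim that every $Q_\psi$ has rank at least $(n-2)/2$. Add the two submatrices $(Q_\psi[i+1,j])$ and $(Q_\psi[i,j+1])$, both indexed by $0\le i,j\le n-2$. The entries of $\psi$ cancel, leaving the adjacency matrix of a path on $n-1$ vertices. Deleting its last row and first column gives a triangular matrix with unit diagonal. Hence $2\,\mathrm{rank}(Q_\psi)\ge n-2$.

If $Q$ has rank $r$, the real matrix $S=((-1)^{a^\top Qu})_{a,u}$ satisfies
$$(SS^\top)_{a,a'}=2^n\,\mathbf 1\{(a+a')^\top Q=0\}.$$
Its spectral norm is therefore $2^{n-r/2}$. Apply this bound to each term of (3), and then use the Cauchy–Schwarz inequality and Parseval's identity:
$$\gamma\le2^{-(n-2)/4}\sum_\psi\sqrt{\mathbb E_a\|\widehat w(a,\psi)\|^2}\,\sqrt{\mathbb E_u\|\widehat\Psi(u,\psi)\|^2}\le2^{-(n-2)/4}.$$

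Taking $w$ and $\Psi$ to be scalar indicator functions in the same computation gives the discrepancy bound mentioned in Section 4. ∎
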